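# Dimension-Free Complexity of Penalty and Gap Function Methods for Averages of Lipschitz Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems whose bifunction is an average of arbitrarily many pseudomonotone ones. The feasible set is a compact convex subset of the unit ball, and each term is convex and smooth in its second argument, with normalized gradient and Lipschitz bounds. We prove that a δ-solution can be found by solving exp(O(δ⁻² log²(1/δ))) auxiliary problems of the regularized gap function, whatever the dimension and the number of terms. The work between auxiliary problems is not counted. No ∇-monotonicity, Minty condition or knowledge of the terms is needed. The power δ⁻² is optimal, even for randomized methods that see every term. We also show that the solution set of the Tikhonov regularized problem has Hausdorff dimension O(ε⁻²), and that this order is attained. The results are applied to bilevel equilibrium problems.

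## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $f,g:C\times C\to\mathbb R$ vanish on the diagonal. Write $S_g$ for the solution set of the equilibrium problem
$$\text{find } x\in C \text{ such that } g(x,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$
The associated bilevel problem is
$$\text{find } \bar x\in S_g \text{ such that } f(\bar x,y)\ge 0,\quad \forall y\in S_g. \tag{1.2}$$
For pseudomonotone $f$ and $g$, Dinh and Muu [1] approximated (1.2) by the penalized problems
$$\text{find } x\in C \text{ such that } f_\epsilon(x,y):=g(x,y)+\epsilon f(x,y)\ge0,\quad\forall y\in C. \tag{1.3}$$
They also identified the obstacle to this approach: a sum of pseudomonotone bifunctions need not be pseudomonotone [1, Example 2.8 and Remark 2.10]; see also [2]. To solve (1.3) through its gap function, they assumed strict pseudo-∇-monotonicity, which relaxes a condition used in [3, 4]. This leaves the question whether any useful property survives when pseudomonotone problems are added.

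The usual theories do not answer it. Dimension-free bounds for extragradient methods [5] and the polynomial-time algorithm of [6] rest on Minty-type conditions, and a sum need not have a Minty solution. The results of [7] on gap functions of nonmonotone problems use error bounds and a suitable starting point, or affine data. General Lipschitz problems require exponentially many queries in the dimension, even at fixed accuracy [8, 9]. Moreover, every Lipschitz map on $C$ is a sum of $2n$ pseudomonotone maps, by the device in Proposition 4.1. This resembles the Sonnenschein–Mantel–Debreu theorem on excess demand [10].

We show that a quantitative property does survive addition, and we determine the resulting complexity up to logarithms in the exponent. Let $g$ be an average of any number of pseudomonotone bifunctions, normalized as in Definition 2.1, and let $C$ lie in the unit ball. For the Tikhonov bifunction $f(x,y)=\langle x,y-x\rangle$, the results are as follows.

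First, the solution set of (1.3) has Hausdorff dimension $O(\epsilon^{-2})$. An implementable random search approximates all its points, provided that the gradients of the terms can be evaluated separately and are pseudomonotone and Lipschitz on all of $\mathbb R^n$ (Theorem 2.7).

Next, without this proviso, a $\delta$-solution of (1.1) can be found from
$$\exp\big(O(\delta^{-2}\log^2(1/\delta))\big)$$
solutions of the auxiliary problem that defines the gap function of [1] (Theorem 3.4 and Corollary 3.5). This is a bound on queries, not on running time.

Then we show that dimension $\Omega(\epsilon^{-2})$ occurs and that $\exp(\Omega(\delta^{-2}))$ queries are necessary (Theorem 4.2). Finally, we return to problem (1.2).

To our knowledge, no bound independent of both the dimension and the number of terms was available for this class.

## 2. The Penalized Problem

Throughout, $C$ lies in the closed unit ball, $P_C$ is the projection onto $C$, and $B(c,r)$ is a closed ball. The letters $K$ and $\kappa$ denote positive absolute constants, which may change from line to line. For a map $T$, the problem $\mathrm{VI}(T,C)$ asks for $x\in C$ with $\langle T(x),y-x\rangle\ge0$ for all $y\in C$.

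**Definition 2.1.** A bifunction $\phi$ with $\phi(x,x)=0$ on $C$ is called

(a) *pseudomonotone* if $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$;

(b) *strongly monotone* with modulus $\beta>0$ if $\phi(x,y)+\phi(y,x)\le-\beta\|x-y\|^2$;

(c) *regular* if each $\phi(x,\cdot)$ is convex and differentiable with 1-Lipschitz gradient on $C$, and the *diagonal gradient* $\Phi(x)=\nabla_y\phi(x,x)$ is 1-Lipschitz with $\|\Phi\|\le1$ on $C$;

(d) a *mixture* if $\phi=\sum_{i=1}^m p_i\phi_i$, where $m$ is arbitrary, $p_i\ge0$, $\sum_i p_i=1$, and every $\phi_i$ is regular and pseudomonotone.

Other radii and Lipschitz bounds reduce to these by scaling. For an unnormalized sum, accuracy is then measured relative to the sum of the bounds of its terms.

We write $G,G_i,F$ for the diagonal gradients of $g,g_i,f$. Convexity gives $\phi(x,y)\ge\langle\Phi(x),y-x\rangle$, and the equilibrium problem for $\phi$ has the same solutions as $\mathrm{VI}(\Phi,C)$. For regular $\phi$, property (a) implies that $\Phi$ is a pseudomonotone map:
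$$\langle\Phi(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\Phi(y),y-x\rangle\ge0. \tag{2.1}$$
Property (b) implies $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\beta\|x-y\|^2$.

We call $x\in C$ a *$\delta$-solution* of (1.1) if $\langle G(x),y-x\rangle\ge-\delta$ for all $y\in C$. In that case $g(x,y)\ge-\delta$ for all $y\in C$ as well.

**Theorem 2.2** (see [11]). *If $D\subset\mathbb R^n$ is nonempty, compact and convex and $T:D\to\mathbb R^n$ is continuous, then $\mathrm{VI}(T,D)$ has a solution.*

**Example 2.3.** On $C=[-1,1]$, the maps $(2-x)/3$ and $-(2+x)/3$ are pseudomonotone. Their average is $G(x)=-x/3$. No $x$ satisfies $G(y)(y-x)\ge0$ for both $y=1$ and $y=-1$, so this mixture has no Minty solution.

The next proposition says that, seen from any fixed point, a mixture is almost monotone up to a quadratic form of bounded trace. It has two antecedents. One is the Jacobian criterion for pseudomonotone maps [12]. The other is Brézis's topological pseudomonotonicity [13], which is stable under addition but is automatic for continuous maps in $\mathbb R^n$.

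**Proposition 2.4.** *Let $g=\sum_i p_ig_i$ be a mixture, $c\in C$, $r>0$ and $0<\eta\le1$.*

*(i) There is a positive semidefinite matrix $Q$ with $\operatorname{tr}Q\le1$ such that*
$$\langle G(x)-G(c),v\rangle\ge-3\eta r^2-\frac{32}{\eta}\langle Qv,v\rangle \tag{2.2}$$
*whenever $x\in C$, $v=x-c$ and $\|v\|\le r$.*

*(ii) Suppose that each $G_i$ extends to a pseudomonotone 1-Lipschitz map on $\mathbb R^n$. Then one may take $Q=\sum_i p_iu_iu_i^{\mathsf T}$, where $u_i=G_i(c)/\|G_i(c)\|$, and $u_i=0$ if $G_i(c)=0$.*

*Proof.* Inequality (2.2) is preserved by averaging the pairs $(G,Q)$, so we may assume that $G$ is pseudomonotone.

(i) For $\theta>0$, let $a^\pm$ solve $\mathrm{VI}(\pm G,C\cap B(c,\theta))$, and put $u^\pm=(a^\pm-c)/\theta$. These vectors have norm at most 1 and do not depend on $x$. We claim that
$$\max_\pm\langle u^\pm,v\rangle<\theta\ \Longrightarrow\ \langle G(x)-G(c),v\rangle\ge-2\theta r-\theta^2. \tag{2.3}$$

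Under the premise, the segment from $a^\pm$ to $x$ initially stays in $B(c,\theta)$. This is clear if $\|u^\pm\|<1$. If $\|u^\pm\|=1$, it follows from
$$\langle a^\pm-c,x-a^\pm\rangle=\theta\langle u^\pm,v\rangle-\theta^2<0.$$
The two variational inequalities therefore give
$$\langle G(a^+),x-a^+\rangle\ge0\ge\langle G(a^-),x-a^-\rangle.$$
By continuity, some $a\in[a^-,a^+]$ satisfies $\langle G(a),x-a\rangle=0$. By (2.1), $\langle G(x)-G(a),x-a\rangle\ge0$. Since $\|a-c\|\le\theta$ and $G$ is 1-Lipschitz, replacing $a$ by $c$ changes this product by at most $2\theta r+\theta^2$. This proves (2.3).

Now let $\theta_j=2^j\eta r$ for $j\ge0$, let $u_j^\pm$ be the corresponding vectors, and set
$$Q=\frac14\sum_{j\ge0}2^{-j}\Big(u_j^+(u_j^+)^{\mathsf T}+u_j^-(u_j^-)^{\mathsf T}\Big).$$
Then $\operatorname{tr}Q\le1$. Given $x$, let $J$ be the least index for which the premise of (2.3) holds. It exists because $\theta_j\to\infty$.

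If $J=0$, then $2\theta_0r+\theta_0^2\le3\eta r^2$, and (2.2) follows. If $J\ge1$, then $\theta_{J-1}\le\langle u,v\rangle\le r$ for one of the vectors $u=u_{J-1}^\pm$. Hence $\theta_J\le2r$ and
$$\langle Qv,v\rangle\ge\tfrac14\,2^{-(J-1)}\theta_{J-1}^2=\eta r\theta_J/8.$$
Thus $2\theta_Jr+\theta_J^2\le4r\theta_J\le32\langle Qv,v\rangle/\eta$, and (2.2) follows again.

(ii) Let $u$ be the normalized value of $G(c)$ and put $x'=x-\langle u,v\rangle u$. Then $\langle G(c),x'-c\rangle=0$, so $\langle G(x')-G(c),x'-c\rangle\ge0$. Since $\|x'-c\|\le r$ and $\|x-x'\|=|\langle u,v\rangle|$, we get
$$\langle G(x)-G(c),v\rangle\ge-2r|\langle u,v\rangle|\ge-\eta r^2-\langle u,v\rangle^2/\eta.\qquad\square$$

For the rest of this section and in Section 3, $g$ is a mixture, $f$ is regular and strongly monotone with modulus $\beta\in(0,1]$, and $0<\epsilon\le1$. Put
$$T=G+\epsilon F,\qquad \alpha=\epsilon\beta,\qquad \sigma=\alpha/120,\qquad k=\lceil96/\sigma^2\rceil.$$
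The map $T$ is 2-Lipschitz and $\|T\|\le2$. The solution set $\mathrm{SOL}(C,f_\epsilon)$ of (1.3) is that of $\mathrm{VI}(T,C)$, so it is nonempty.

Fix matrices $Q=Q_T(c,r)$ given by Proposition 2.4 with $\eta=\alpha/24$. Adding the strong monotonicity of $\epsilon F$ to (2.2) gives, for $x\in C$ and $v=x-c$,
$$\langle T(x)-T(c),v\rangle\ge\frac{\alpha r^2}{8}-\frac{768}{\alpha}\langle Qv,v\rangle\qquad\text{if } r/2<\|v\|\le r. \tag{2.4}$$

So either a projection step approaches a given solution, or $Q$ carries information about the direction of that solution. The next lemma measures the progress in both cases.

**Lemma 2.5.** *Let $T$ be any 2-Lipschitz map on $C$ and let $x$ solve $\mathrm{VI}(T,C)$. Let $c\in C$ and $v=x-c$ with $r/2<\|v\|\le r$, and let $Q$ satisfy the inequality in (2.4).*

*(a) If $\langle Qv,v\rangle\le\sigma^2r^2$ and $\|t-T(c)\|\le\sigma r$, put $c'=P_C(c-\alpha t/100)$.*

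*(b) If $\langle w,v\rangle\ge\sigma r/2$ and $\|w\|^2\le32$, put $c'=P_C(c+\sigma rw/64)$.*

*In either case,*
$$\|x-c'\|^2\le\|x-c\|^2-\sigma^2r^2/128. \tag{2.5}$$

*Proof.* (a) By (2.4), $\langle T(x)-T(c),v\rangle\ge\alpha r^2/16$. So $\Delta=T(x)-t$ satisfies $\langle\Delta,v\rangle\ge\alpha r^2/20$ and $\|\Delta\|^2\le5r^2$. Since $x=P_C(x-\alpha T(x)/100)$,
$$\|x-c'\|^2\le\|v-\alpha\Delta/100\|^2\le\|v\|^2-\alpha^2r^2/2000,$$
which implies (2.5).

(b) We have $\|x-c'\|^2\le\|v-\sigma rw/64\|^2\le\|v\|^2-\sigma^2r^2/64+\sigma^2r^2/128$. $\square$

By the choice of $k$, at most $k$ steps satisfying (2.5) reduce the distance to $x$ from $r$ to $r/2$. This is an energy argument of the kind used in [14].

**Algorithm 2.6.** A *phase of radius $r$* starts at a point $c\in C$. It draws $L$ uniformly from $\{0,\dots,k\}$ and performs $L$ steps. Each step is one of the following, with probability $1/2$ each.

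(a) Replace $c$ by $P_C(c-\alpha T(c)/100)$.

(b) Write $Q_T(c,r)$ as a finite sum $\sum_i q_iq_i^{\mathsf T}$. Draw $w=\sum_i\pm q_i$ with independent fair signs, and replace $c$ by $P_C(c+\sigma rw/64)$.

A *run* consists of $\ell$ successive phases, of radii $r,r/2,\dots,2^{1-\ell}r$.

**Theorem 2.7.** *Let $g$ be a mixture, let $f$ be regular and strongly monotone with modulus $\beta\in(0,1]$, let $0<\epsilon\le1$, and put $\alpha=\epsilon\beta$.*

*(i) For $c\in C$ and $0<\rho<r$, the set $\mathrm{SOL}(C,f_\epsilon)\cap B(c,r)$ is covered by at most $(4r/\rho)^{K/\alpha^2}$ balls of radius $\rho$. In particular, $\mathrm{SOL}(C,f_\epsilon)$ has Hausdorff dimension at most $K/\alpha^2$.*

*(ii) Assume the hypothesis of Proposition 2.4(ii), and let $0<\rho\le1$. In at most $(2/\rho)^{K/\alpha^2}$ steps, independent runs of Algorithm 2.6 produce a list such that, with probability at least $9/10$, every solution of (1.3) is within $\rho$ of a listed point. A step uses one evaluation of $F$ and of each $G_i$, one projection, and $O(mn)$ elementary operations.*

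*Proof.* Fix a solution $x$, and suppose that the current point $c$ satisfies $r/2<\|v\|\le r$, where $v=x-c$. We show that the next step satisfies (2.5) with probability at least $1/32$.

If $\langle Qv,v\rangle\le\sigma^2r^2$, step (a) does so. Otherwise consider $X=\langle w,v\rangle$ in step (b). This variable is symmetric, with $\mathbb EX^2>\sigma^2r^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\sigma r/2)\ge3/32$. Also $\mathbb E\|w\|^2=\operatorname{tr}Q\le1$, so $\mathbb P(\|w\|^2>32)\le1/32$. Thus Lemma 2.5(b) applies to step (b) with probability at least $1/16$.

It follows that $k$ steps started in $B(x,r)$ visit $B(x,r/2)$ with probability at least $32^{-k}$. The independent number $L$ equals the time of the first visit with probability $1/(k+1)\ge2^{-k}$. Hence, for a run started in $B(x,r)$,
$$\mathbb P\big(\text{the run ends in }B(x,2^{-\ell}r)\big)\ge2^{-6k\ell}. \tag{2.6}$$

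(i) Take the least $\ell$ with $2^{-\ell}r\le\rho/2$. For solutions at mutual distances greater than $\rho$, the events in (2.6) are disjoint. A maximal family of such solutions in $B(c,r)$ therefore has at most $(4r/\rho)^{6k}$ members. The balls of radius $\rho$ about them form the required cover.

(ii) Here we may take $q_i=\sqrt{p_i}\,u_i$, which gives the stated cost of a step. Put $M=(16/\rho)^{6k}$. By the proof of (i) with $r=2$, the solution set is covered by at most $M$ balls of radius $\rho/2$ centered at solutions. Take the least $\ell$ with $2^{1-\ell}\le\rho/2$. By (2.6), a run ends in any given one of these balls with probability at least $1/M$. So $\lceil M\ln(10M)\rceil$ runs hit them all with probability at least $9/10$. Each run has at most $k\ell$ steps. $\square$

## 3. Gap Function and Auxiliary Problems

The regularized gap function of [1], with the Euclidean regularizer, is
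$$\varphi_\epsilon(x)=-\min_{y\in C}\Big\{g(x,y)+\epsilon\big[f(x,y)+\tfrac12\|y-x\|^2\big]\Big\}. \tag{3.1}$$
We call the minimization in (3.1) the *auxiliary problem* and denote its unique solution by $y_\epsilon(x)$.

In this section a method knows $C$, $\epsilon$ and $\beta$, and can only ask for values of $y_\epsilon$. It sees neither the terms $g_i$ nor the matrices $Q_T$. The terms need to be pseudomonotone only on $C$.

**Lemma 3.1.** *For $x\in C$ and $d=y_\epsilon(x)-x$,*
$$\langle T(x),d\rangle\le-\epsilon\|d\|^2, \tag{3.2}$$
$$\langle T(x),z-x\rangle\ge-8\|d\|,\quad\forall z\in C. \tag{3.3}$$
*In particular, $\varphi_\epsilon(x)\le8\|d\|$.*

*Proof.* Put $y=y_\epsilon(x)$ and $w=\nabla_yf_\epsilon(x,y)+\epsilon d$. Optimality gives $\langle w,z-y\rangle\ge0$ for $z\in C$. Taking $z=x$ and using the convexity of $f_\epsilon(x,\cdot)$ gives (3.2). Since $\|w-T(x)\|\le3\|d\|$, we have $\langle T(x),z-y\rangle\ge-6\|d\|$. Adding $\langle T(x),d\rangle\ge-2\|d\|$ gives (3.3). The last claim follows from $f_\epsilon(x,z)\ge\langle T(x),z-x\rangle$. $\square$

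Fix $0<\rho\le1$ and put $\tau=\alpha\rho^2$. We seek $x$ with $\|y_\epsilon(x)-x\|\le\rho$. Let $\mathcal T$ be the set of all maps $G+\epsilon F$ allowed by our assumptions. For $\mathcal V\subset\mathcal T$ and $x,y\in C$, define
$$\mathcal V[x,y]=\{T\in\mathcal V:\langle T(x),y-x\rangle<-\tau\}.$$
By (3.2), an unsuccessful query at $x$ shows that the true map belongs to $\mathcal T[x,y_\epsilon(x)]$.

**Definition 3.2.** A set $\mathcal V\subset\mathcal T$ is *0-hard* if it is nonempty. For $N\ge1$, it is *$N$-hard* if for every $x\in C$ there is $y\in C$ such that $\mathcal V[x,y]$ is $(N-1)$-hard.

This recursion is modeled on Littlestone's mistake trees [15]. The next lemma turns a hard set into a random map that repeatedly refutes solutions of its own conditional mean. Fixed points are used in a similar way in calibrated forecasting [16].

**Lemma 3.3.** *Let $\mathcal V$ be $N$-hard. Then there are a finite probability space, a filtration $\mathcal F_1\subset\dots\subset\mathcal F_{N+1}$ with $\mathcal F_1$ trivial, a random map $T\in\mathcal V$, and random points $z_s,y_s\in C$, $1\le s\le N$, such that*

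*(a) $z_s$ is $\mathcal F_s$-measurable and $y_s$ is $\mathcal F_{s+1}$-measurable;*

*(b) $z_s$ solves $\mathrm{VI}(T_s,C)$, where $T_s=\mathbb E[T\mid\mathcal F_s]$;*

*(c) $\langle T(z_s),y_s-z_s\rangle<-\tau$ for every outcome.*

*Proof.* For $N=0$, take a one-point space. Let $N\ge1$. For each $x\in C$, choose $y^x$ such that $\mathcal V[x,y^x]$ is $(N-1)$-hard. By induction this set carries a system of length $N-1$, with random map $T^x$.

Since $T^x$ takes finitely many values, the set
$$O_x=\{z\in C:\langle T^x(z),y^x-z\rangle<-\tau\text{ for every value of }T^x\}$$
is a relatively open neighborhood of $x$. Choose a finite subcover $\{O_{x_i}\}$ of $C$ and a continuous partition of unity $\{\lambda_i\}$ subordinate to it. By Theorem 2.2, the variational inequality on $C$ for the map
$$z\mapsto\sum_i\lambda_i(z)\,\mathbb E\,T^{x_i}(z)$$
has a solution $z_1$.

Draw $i$ with probability $\lambda_i(z_1)$ and set $y_1=y^{x_i}$. Then follow the $i$th system, with its time indices increased by one and with $\mathcal F_2$ generated by $i$. For $s=1$, property (b) holds by the choice of $z_1$, and (c) holds because $\lambda_i(z_1)>0$ implies $z_1\in O_{x_i}$. For $s\ge2$ all properties are inherited. $\square$

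**Theorem 3.4.** *Let $g$ be a mixture, let $f$ be regular and strongly monotone with modulus $\beta$, and let $\beta,\epsilon,\rho\in(0,1]$. There is a deterministic method, depending only on $C,\beta,\epsilon,\rho$, that finds $x\in C$ with $\|y_\epsilon(x)-x\|\le\rho$ after at most*
$$\exp\Big(\frac{K}{\alpha^2}\ln^2\frac{2}{\alpha\rho}\Big),\qquad\alpha=\epsilon\beta, \tag{3.4}$$
*evaluations of $y_\epsilon$.*

*Proof.* Suppose first that $\mathcal T$ is not $N$-hard. Start with $\mathcal V=\mathcal T$. Whenever $\mathcal V$ is not $j$-hard, with $j\ge1$, there is $x$ such that no set $\mathcal V[x,y]$ is $(j-1)$-hard. Query this $x$. If the query is unsuccessful, replace $\mathcal V$ by $\mathcal V[x,y_\epsilon(x)]$, which still contains the true map. After $N$ unsuccessful queries $\mathcal V$ would be empty. So the method succeeds within $N$ queries.

It remains to bound $N$ when $\mathcal T$ is $N$-hard. Take the system of Lemma 3.3. We show that the points $z_s$ are separated, and then cover them by a random tree of small expected size.

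*Step 1: separation.* Let $s'<s$. Conditioning (c) on $\mathcal F_s$ and using (b), we obtain
$$\langle T_s(z_{s'}),y_{s'}-z_{s'}\rangle<-\tau,\qquad\langle T_s(z_s),y_{s'}-z_s\rangle\ge0.$$
The function $z\mapsto\langle T_s(z),y_{s'}-z\rangle$ is 6-Lipschitz on $C$. Therefore
$$\|z_s-z_{s'}\|>\tau/6. \tag{3.5}$$

*Step 2: the tree.* Let $\ell$ be the least integer with $2^{1-\ell}\le\tau/12$. The tree has levels $0,\dots,k\ell$, and level $j$ has radius $r_j=2^{1-\lfloor j/k\rfloor}$. Put $\omega=\sigma^2\tau/24$. Then $\omega\le\sigma^2/4$, and $\omega\le\sigma r_j$ for $j<k\ell$.

Each node has a center in $C$ and a birth time. The root has any fixed center and is born at time 1. Consider a node of level $j<k\ell$ with center $c$ and birth time $b$, and write $r=r_j$. For $b\le s\le N$ define
$$Q_s=\mathbb E[Q_T(c,r)\mid\mathcal F_s],\qquad M_s=(Q_s,T_s(c)).$$
We use the Frobenius norm on matrices, so $\|M_s\|^2\le5$. The node *records* $M_b$ at time $b$. Later, it records $M_s$ whenever $M_s$ differs from its last record by more than $\omega$.

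When the node records a pair $(Q,t)$, it gives birth to children with centers
$$c,\qquad P_C(c-\alpha t/100),\qquad P_C(c\pm\sigma re/64). \tag{3.6}$$
Here $e$ ranges over the vectors with eigenvalue at least $\sigma^2/4$ in an orthonormal eigenbasis of $Q$, chosen by a fixed rule. There are at most $4/\sigma^2$ such vectors. The part of the tree born by time $s$ is determined by $\mathcal F_s$.

*Step 3: size of the tree.* Condition on the atom of $\mathcal F_b$ on which a node is born. Then its center is fixed and $(M_s)_{s\ge b}$ is a martingale. The recording times, truncated at $N$, are stopping times, so the increments between them are orthogonal in $L^2$. Their squared norms have total expectation at most 5. Each record after the first contributes more than $\omega^2$ to this total. Thus the expected number of children is at most
$$A=(1+5/\omega^2)(2+8/\sigma^2).$$
By induction on the level, the expected number of nodes of level $k\ell$ is at most $A^{k\ell}$.

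*Step 4: covering.* Fix $s$. We descend from the root through nodes born by time $s$, keeping $\|z_s-c\|\le r_j$ at level $j$. This holds at the root because $r_0=2$.

At a node of radius $r$, put $v=z_s-c$. If $\|v\|\le r/2$, pass to a child with the same center. Suppose that $\|v\|>r/2$. Both $c$ and $z_s$ are determined by $\mathcal F_s$, so conditioning (2.4) shows that it holds for the pair $(T_s,Q_s)$. Let $(Q,t)$ be the latest record of the node up to time $s$. Then
$$\|Q-Q_s\|\le\sigma^2/4,\qquad\|t-T_s(c)\|\le\sigma r.$$

If $\langle Q_sv,v\rangle\le\sigma^2r^2$, Lemma 2.5(a), applied to $T_s$ and $x=z_s$, shows that the second child in (3.6) satisfies (2.5).

Otherwise $\langle Qv,v\rangle\ge3\sigma^2r^2/4$. The eigenvalues below $\sigma^2/4$ contribute at most $\sigma^2r^2/4$ to this quantity. The other eigenvalues sum to at most 1. Hence some $e$ in (3.6) has $\langle e,v\rangle^2\ge\sigma^2r^2/2$. By Lemma 2.5(b), one of the two corresponding children satisfies (2.5).

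After $k$ levels of radius $r$, the distance to $z_s$ is therefore at most $r/2$, and the descent continues. It ends at a node of level $k\ell$ whose center is within $\tau/12$ of $z_s$.

By (3.5), different indices $s$ lead to different nodes. So the last level has at least $N$ nodes for every outcome, and Step 3 gives $N\le A^{k\ell}$. Finally, $k\le K/\alpha^2$, while $\ell$ and $\ln A$ are at most $K\ln(2/(\alpha\rho))$. This proves (3.4). $\square$

**Corollary 3.5.** *Let $g$ be a mixture and $0<\delta\le1$. A $\delta$-solution of (1.1) can be found deterministically by solving at most $\exp(K\delta^{-2}\ln^2(2/\delta))$ auxiliary problems.*

*Proof.* Apply Theorem 3.4 with $f(x,y)=\langle x,y-x\rangle$, $\beta=1$, $\epsilon=\delta/4$ and $\rho=\delta/16$. By (3.3), $\langle G(x),z-x\rangle\ge-8\rho-2\epsilon=-\delta$ for all $z\in C$. $\square$

**Remark 3.6.** The method is not a descent method, and $\varphi_\epsilon$ may have stationary points that are not solutions. We do not bound the work needed to choose the queries. Theorem 2.7(ii) does bound the work, under its additional hypothesis.

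## 4. Lower Bounds

In this section $\epsilon>0$ is small, $n=\lfloor(2000\epsilon)^{-2}\rfloor$, $C$ is the unit ball of $\mathbb R^n$, and $f(x,y)=\langle x,y-x\rangle$. Thus $\alpha=\epsilon$. As in [1, Example 2.8], our terms are monotone bifunctions multiplied by positive functions of $x$.

**Proposition 4.1.** *Let $Z:\mathbb R^n\to\mathbb R^n$ be such that each function $\sqrt n\,Z_j$ is 2000-Lipschitz with values in $[-1,1]$. Then there is a mixture $g$ of $2n$ terms, satisfying the hypothesis of Proposition 2.4(ii), for which $G=-\epsilon Z$. For this mixture, $y_\epsilon=Z$ on $C$, and $\mathrm{SOL}(C,f_\epsilon)$ is the set of fixed points of $Z$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis, and define
$$G_{j,\pm}(x)=\pm\epsilon\sqrt n\,\big(2\mp\sqrt n\,Z_j(x)\big)e_j,\qquad g_{j,\pm}(x,y)=\langle G_{j,\pm}(x),y-x\rangle.$$
Each $G_{j,\pm}$ is a positive function times a constant vector, so it is pseudomonotone on $\mathbb R^n$. It is 1-Lipschitz and bounded by 1 because $\epsilon\sqrt n\le1/2000$. The average of these $2n$ maps is $-\epsilon Z$. Hence $T(x)=\epsilon(x-Z(x))$. Since $Z(x)\in C$, we get $y_\epsilon(x)=P_C(x-T(x)/\epsilon)=Z(x)$. $\square$

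We now allow a much stronger oracle. A *full query* at $x\in C$ reveals every function $g_i(x',\cdot)$ for every $x'\in C\cap B(x,1/100)$. Output points are counted as queries.

**Theorem 4.2.** *For all sufficiently small $\epsilon>0$, the following hold for mixtures of the form in Proposition 4.1.*

*(i) For some such mixture, $\mathrm{SOL}(C,f_\epsilon)$ has Hausdorff dimension at least $\kappa\epsilon^{-2}$.*

*(ii) For every randomized method making at most $\exp(\kappa\epsilon^{-2})$ full queries, there is such a mixture on which, with probability at least $9/10$, all query points satisfy $\|y_\epsilon(x)-x\|\ge1/100$.*

The proof of (ii) adapts the path construction of [8] and its Euclidean form in [9]. The path is hidden by random vectors, as in [17]. The extra requirement here is that each coordinate of the map have Lipschitz constant $O(n^{-1/2})$.

*Proof.* Put $h=1/100$ and $N=\lfloor\exp(nh^2/8)\rfloor$. Let $u_0,\dots,u_N$ be independent and uniform in $\{\pm n^{-1/2}\}^n$. For fixed $x\in C$, Hoeffding's inequality gives
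$$\mathbb P(|\langle u_t,x\rangle|>h)\le2e^{-nh^2/2}. \tag{4.1}$$
Call a sequence *good* if $|\langle u_s,u_t\rangle|\le h$ whenever $s\ne t$. By (4.1), our sequence is good with probability tending to 1 as $n\to\infty$.

(i) Fix a good sequence. Its members are at mutual distances at least $1.4$. Consider
$$S=\Big\{\sum_{i\ge1}4^{-i}w_i:\ w_i\in\{u_0,\dots,u_N\}\Big\}\subset C.$$
If the expansions of $x,x'\in S$ first differ at position $i$, then
$$\|x-x'\|\ge0.7\cdot4^{-i},\qquad\sqrt n\,|x_j-x_j'|\le\tfrac83\cdot4^{-i}\quad\text{for all }j.$$
So $x\mapsto\sqrt n\,x_j$ is 4-Lipschitz on $S$, with values in $[-1,1]$. Extend it to $\mathbb R^n$ with the same Lipschitz constant, truncate it to $[-1,1]$, and call the result $\sqrt n\,Z_j$. Every point of $S$ is fixed by $Z$, so $S\subset\mathrm{SOL}(C,f_\epsilon)$ by Proposition 4.1.

The compact set $S$ is the disjoint union of $N+1$ copies of itself scaled by $1/4$. Such a set has Hausdorff dimension $\ln(N+1)/\ln4$ [18], and this is at least $\kappa\epsilon^{-2}$.

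(ii) *Step 1: the map.* Let the sequence be good. Let $\gamma$ be the piecewise linear path with $\gamma(t)=u_t$ at the integers $0,\dots,N$, constant for $t\le0$ and for $t\ge N$. Let $\Gamma$ be its range and $D(x)=\operatorname{dist}(x,\Gamma)$.

Put $a_t(x)=\max\{\langle u_t,x\rangle-1/4,0\}$, and call $t$ *active* at $x$ if $a_t(x)>0$. Suppose that $x$ is at distance less than $4h$ from a segment $[u_t,u_{t+1}]$. Then $\langle u_s,x\rangle<5h$ for $s\notin\{t,t+1\}$. One of the two remaining products exceeds $(1-h)/2-4h$, so $a_t(x)+a_{t+1}(x)>1/5$. Hence
$$s(x)=\frac{\sum_t t\,a_t(x)}{\sum_t a_t(x)}$$
is well defined on $\{D<4h\}$. Locally it equals $t+a_{t+1}/(a_t+a_{t+1})$, so it is locally 5-Lipschitz. Every active index differs from $s(x)$ by less than 1.

Let $\psi$ equal $2$ on $[0,h]$ and $-2$ on $[2h,\infty)$, and be linear in between. Let $\chi$ equal $0$ on $[0,2h]$ and $1$ on $[3h,\infty)$, and be linear in between. Writing $D=D(x)$, define
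$$Z(x)=\big(1-\chi(D)\big)\,\gamma\big(s(x)+\psi(D)\big)+\chi(D)\,u_0\qquad\text{if }D<4h,$$
and $Z(x)=u_0$ if $D\ge3h$. The two formulas agree where both apply.

Each $\sqrt n\,\gamma_j$ is 2-Lipschitz with values in $[-1,1]$. Therefore $\sqrt n\,Z_j$ has values in $[-1,1]$ and is locally, hence globally, Lipschitz with constant $2(5+4/h)+2/h<2000$. So Proposition 4.1 applies.

*Step 2: the residual.* We claim that
$$\|Z(x)-x\|\ge h\quad\text{if no index greater than }N-2\text{ is active at }x. \tag{4.2}$$
This is clear if $D\ge h$ and $Z(x)\in\Gamma$. Two cases remain.

If $D<h$, then $Z(x)=\gamma(s(x)+2)$ with $s(x)+2\le N$. This is a convex combination of vertices with indices greater than $s(x)+1$.

If $2h<D<3h$ and $s(x)>2$, then $Z(x)$ is a convex combination of vertices with indices less than $s(x)-1$.

In both cases, take an active index $t$. It does not occur in the combination, so $\langle u_t,x-Z(x)\rangle\ge1/4-h\ge h$. This proves (4.2).

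*Step 3: the information in a query.* Let $Z^{(j)}$ be the map built in the same way from $u_0,\dots,u_j$, and let $Z^{(j)}\equiv u_0$ if this shorter sequence is not good. For a good sequence and $0\le j\le N-2$, we have
$$|\langle u_t,x\rangle|\le h\ \text{ for all }t>j\quad\Longrightarrow\quad Z=Z^{(j+2)}\text{ on }B(x,h). \tag{4.3}$$
Indeed, no index greater than $j$ is active on this ball. Every segment $[u_t,u_{t+1}]$ with $t>j$ is at distance at least $(1-h)/2-2h>4h$ from the ball. So these segments do not affect the formula for $Z$, and $\gamma$ is evaluated only at arguments at most $j+2$.

*Step 4: conclusion.* Consider a method making at most $N/2$ queries. Simulate it by answering its $q$th query $x_q$ with the terms built from $Z^{(2q)}$. Then $x_q$ is independent of the vectors $u_t$ with $t>2q-2$. By (4.1) and a union bound, with probability at least $1-4(N+1)^2e^{-nh^2/2}$ the sequence is good and
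$$|\langle u_t,x_q\rangle|\le h\qquad\text{for all }q\text{ and all }t>2q-2.$$
For small $\epsilon$ this probability exceeds $9/10$. On this event, (4.3) and induction on $q$ show that the simulation coincides with the true run for $Z$. By (4.2), every query then has $\|y_\epsilon(x_q)-x_q\|\ge h$.

Averaging over the sequence yields one good sequence for which this happens with probability at least $9/10$. Since $N/2\ge\exp(\kappa\epsilon^{-2})$, the proof is complete. $\square$

Let $\mathcal N(\delta)$ be the least number of full queries with which, for every $n$ and $C$, some randomized method finds a $\delta$-solution of every mixture with probability at least $1/2$.

**Corollary 4.3.** *For all sufficiently small $\delta>0$,*
$$\kappa\,\delta^{-2}\le\ln\mathcal N(\delta)\le K\delta^{-2}\ln^2(1/\delta).$$
*The same bounds hold for deterministic methods, and for methods that only solve auxiliary problems with $f(x,y)=\langle x,y-x\rangle$.*

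*Proof.* A full query at $x$ determines $y_\epsilon(x)$, so the upper bound follows from Corollary 3.5 in all these models. For the lower bound, apply Theorem 4.2(ii) with $\epsilon=4\delta/h^2$. The bifunction $\tilde g=(g+\epsilon f)/2$ is a mixture. If $\|Z(x)-x\|\ge h$, then
$$\tilde g(x,Z(x))=-\tfrac{\epsilon}{2}\|Z(x)-x\|^2\le-2\delta,$$
so $x$ is not a $\delta$-solution for $\tilde g$. $\square$

**Remark 4.4.** The map $x\mapsto x-Z(x)$ is 2001-Lipschitz. Thus the query points in Theorem 4.2(ii) are farther than $10^{-6}$ from every solution of (1.3). At the fixed accuracy $\rho=10^{-6}$, the bound $\exp(K\epsilon^{-2})$ of Theorem 2.7(ii) is therefore optimal up to the value of $K$.

## 5. Application to Bilevel Equilibrium Problems

In [1, Theorem 4.2(iii)], stationary points of the gap functions are shown to converge to the bilevel solution under strict pseudo-∇-monotonicity. For regular data on a compact set, the method of Section 3 produces a convergent sequence without that assumption. The limiting argument below is that of [1, Theorem 2.9], with errors allowed.

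**Theorem 5.1.** *Let $g$ be regular and pseudomonotone, let $f$ be a mixture, and let $\epsilon_j\in(0,1]$ tend to 0.*

*(i) By solving at most $\exp(K\epsilon_j^{-4}\ln^2(2/\epsilon_j))$ auxiliary problems for the mixture $(g+\epsilon_jf)/2$, one finds $x_j\in C$ with*
$$\langle G(x_j)+\epsilon_jF(x_j),y-x_j\rangle\ge-\epsilon_j^2,\quad\forall y\in C. \tag{5.1}$$
*Every cluster point of a sequence satisfying (5.1) solves (1.2).*

*(ii) If $f$ is also strongly monotone with modulus $\beta\in(0,1]$, then $\exp\big(K(\beta\epsilon_j)^{-2}\ln^2(2/(\beta\epsilon_j))\big)$ evaluations of the map $y_{\epsilon_j}$ of (3.1) suffice for (5.1). In this case $x_j$ converges to the unique solution of (1.2).*

*Proof.* For the count in (i), apply Corollary 3.5 to $(g+\epsilon_jf)/2$ with $\delta=\epsilon_j^2/2$. For the count in (ii), apply Theorem 3.4 with $\rho=\epsilon_j^2/8$ and use (3.3).

Let $\bar x$ be a cluster point. Passing to the limit in (5.1) gives $\bar x\in S_g$. For $y\in S_g$, implication (2.1) gives $\langle G(x_j),y-x_j\rangle\le0$. Hence (5.1) yields $\langle F(x_j),y-x_j\rangle\ge-\epsilon_j$. In the limit,
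$$f(\bar x,y)\ge\langle F(\bar x),y-\bar x\rangle\ge0,$$
so $\bar x$ solves (1.2). If $f$ is strongly monotone, then (1.2) has at most one solution. Since $C$ is compact, the whole sequence converges to it. $\square$

## 6. Conclusion

Averaging regular pseudomonotone bifunctions destroys pseudomonotonicity but preserves the trace inequality (2.2). On compact convex subsets of the unit ball, this inequality gives bounds that depend on neither the dimension nor the number of terms. The largest Hausdorff dimension of a Tikhonov solution set has order $\epsilon^{-2}$. The logarithm of the query complexity has order $\delta^{-2}$ up to a factor $\ln^2(1/\delta)$, whether a method sees every term or only the solutions of auxiliary problems.

Two questions remain open: whether the logarithmic factor is necessary, and whether the method of Section 3 can be implemented with a running time comparable to its number of queries.

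## References

[1] B. V. Dinh and L. D. Muu, "On penalty and gap function methods for bilevel equilibrium problems," *Journal of Applied Mathematics*, vol. 2011, 2011.

[2] N. N. Tam, J. C. Yao, and N. D. Yen, "Solution methods for pseudomonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 138, pp. 253–273, 2008.

[3] G. Mastroeni, "Gap functions for equilibrium problems," *Journal of Global Optimization*, vol. 27, pp. 411–426, 2003.

[4] G. Bigi, M. Castellani, and M. Pappalardo, "A new solution method for equilibrium problems," *Optimization Methods & Software*, vol. 24, pp. 895–911, 2009.

[5] C. D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators," *Computational Optimization and Applications*, vol. 60, pp. 277–310, 2015.

[6] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432.

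[7] L. Zhao, D. Zhu, and S. Zhang, "New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions," arXiv:2510.12105.

[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[9] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.

[10] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, pp. 15–21, 1974.

[11] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.

[12] J.-P. Crouzeix and J. A. Ferland, "Criteria for differentiable generalized monotone maps," *Mathematical Programming*, vol. 75, pp. 399–406, 1996.

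[13] H. Brézis, "Équations et inéquations non linéaires dans les espaces vectoriels en dualité," *Annales de l'Institut Fourier*, vol. 18, pp. 115–175, 1968.

[14] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, pp. 175–220, 1999.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[16] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," *Journal of Computer and System Sciences*, vol. 74, pp. 115–130, 2008.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[18] J. E. Hutchinson, "Fractals and self similarity," *Indiana University Mathematics Journal*, vol. 30, pp. 713–747, 1981.
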